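# Sharp Convergence Rates for Some Bounded Multi-Objective Evolutionary Algorithms with Positive Variation

Claude

*Autonomous unpublished manuscript*

**Abstract-**
Rudolph and Agapie proved that an evolutionary algorithm with at most $m$ individuals converges to Pareto-optimal points if the search space is finite and the variation matrix is positive. We extend this theorem to every measurable problem with finitely many real objectives and determine the rate. The offspring distribution may depend on the whole past, provided that it is at least $p>0$ times a fixed distribution. Call a generation $\varepsilon$-bad if the points dominating one of its members have probability at least $\varepsilon$ under that distribution. With all other parameters fixed, the expected number of $\varepsilon$-bad generations is $O(\varepsilon^{-2})$. This order is attained with two or more members and offspring. Changing one line of the algorithm lowers it to $O(\varepsilon^{-3/2})$. For $m\ge3$ and one offspring per generation, the exponent $3/2$ is optimal among all comparison-based or finite-state archivers that have the same limit property on finite problems.

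## 1 Introduction

Proposition 4 of Rudolph and Agapie (2000) concerns an algorithm, AR2, whose population has at most $m$ members. If the search space is finite and variation is described by a positive homogeneous matrix, the population finally consists of $\min\{m,|\mathcal F^*|\}$ elements of the Pareto front $\mathcal F^*$. No rate is given.

Later work has mainly improved the limit set. Archives of fixed capacity on finite spaces were studied by Knowles and Corne (2003), Laumanns (2007), Laumanns and Zenklusen (2011), and Li, López-Ibáñez, and Yao (2024). Bringmann and Friedrich (2014) bound the attainable hypervolume. The archives of Laumanns et al. (2002) and Schütze et al. (2008) also work in continuous spaces, but their size depends on a tolerance and on the objective ranges. Hanne (1999, 2007) proves almost sure convergence for continuous problems under additional assumptions on the problem and the algorithm. Li et al. (2024) point to the need for bounds on the number of steps.

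We keep the limit property of Rudolph and Agapie and drop finiteness, homogeneity and the Markov property. We also bound the number of generations in which the property is violated by at least $\varepsilon$. The bounds depend neither on the search space nor on the objective functions, and they come with matching lower bounds. As far as we know, no such rates were available for archives of fixed capacity. Unlike several of the works above, we make no claim about the spread of the population along the front.

Section 2 introduces the measures of convergence and some tools. Section 3 contains the algorithms, the upper bounds (Propositions 1 to 3) and the general lower bound (Proposition 4). Section 4 treats concrete operators, and section 5 concludes.

## 2 Mathematical Prelude

### 2.1 Dominance and Positive Generators

Let $\mathcal X$ be a measurable space and let $f:\mathcal X\to\mathbb R^d$ be measurable. We write $y\preceq z$ if $y_i\le z_i$ for all $i$. If in addition $y\ne z$, we write $y\prec z$ and say that $y$ *dominates* $z$. Incomparability is denoted by $y\parallel z$. Let $D(z)=\{y:y\prec z\}$, and let $\mathcal F^*$ be the set of minimal elements of $f(\mathcal X)$.

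An algorithm has populations $A_t$ with at most $m$ members and offspring $B_t\in\mathcal X^n$. We keep one individual per objective vector and usually identify the two. The history up to the formation of $A_t$ is denoted by $\mathcal H_t$.

**Definition 1** *Let $p\in(0,1]$ and let $Q$ be a probability measure on $\mathcal X^n$. The generator of offspring is* $(p,Q)$-positive *if, for every $t$, the conditional law of $B_{t+1}$ given $\mathcal H_t$ is at least $pQ$. The* reference measure *on $\mathbb R^d$ is*
$$\mu(S)=\frac1n\sum_{j=1}^nQ\{b:f(b_j)\in S\}.\qquad\square$$

This is a minorization condition of Doeblin type. The algorithms need not know $p$ or $Q$. Following Gnedin (2005), we call $h(z)=\mu(D(z))$ the *height* of $z$. The *uncovered region* and its mass are
$$V_t=\{y\in\mathbb R^d:\text{no }a\in A_t\text{ satisfies }a\preceq y\},\qquad u_t=\mu(V_t).$$

**Definition 2** *Generation $t$ is* $\varepsilon$-bad *if $h(a)\ge\varepsilon$ for some $a\in A_t$. The total number of $\varepsilon$-bad generations is $N_\varepsilon$. The total number of generations with $|A_t|<m$ and $u_t\ge\varepsilon$ is $M_\varepsilon$.* □

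**Remark 1** *In the setting of Rudolph and Agapie, almost sure finiteness of $N_\varepsilon$ and $M_\varepsilon$ for all $\varepsilon>0$ implies the conclusion of their Proposition 4.*

**Proof:** Every finite poset $\mathcal F$ embeds in $\mathbb R^{|\mathcal F|}$ by $y\mapsto(1\{y\not\preceq c\})_{c\in\mathcal F}$. A positive matrix is $(p,Q)$-positive for the uniform distribution $Q$ and some $p>0$. Every objective vector then has mass at least $\varepsilon=1/|\mathcal X|$. Hence from some time on $A_t\subseteq\mathcal F^*$, and either $|A_t|=m$ or $A_t=\mathcal F^*$. Convergence in mean follows by boundedness. □

### 2.2 Three Probabilistic Estimates

**Lemma 1**
Let the generator be $(p,Q)$-positive. Let $S\subseteq\mathbb R^d$ and $\varphi:S\to[0,\infty)$ be determined by $\mathcal H_t$, with $\mu\{z\in S:\varphi(z)\le\eta\}\le c\eta$ for all $\eta>0$. Let $g$ be the least value of $\varphi$ among the offspring in $B_{t+1}$ that lie in $S$, with $g=0$ if there are none. Then
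$$\mathsf E[g\mid\mathcal H_t]\ge\frac{p\,\mu(S)^2}{2nc}.$$
**Proof:** Under $Q$, some offspring lies in $S$ with probability at least $\mu(S)$. Some offspring lies in $\{z\in S:\varphi(z)\le\eta\}$ with probability at most $nc\eta$. Thus $Q\{g>\eta\}\ge\mu(S)-nc\eta$. Integrate over $0<\eta<\mu(S)/(nc)$ and multiply by $p$. □

**Lemma 2**
Let $x_t\ge0$ be random variables and $I$ a random set of times. If $\mathsf E\sum_{t\in I,\,x_t<y}x_t^2\le cy$ for all $y>0$, then $\mathsf E\,|\{t\in I:x_t\ge x\}|\le4c/x$ for all $x>0$.

**Proof:** The expected number of $t\in I$ with $2^jx\le x_t<2^{j+1}x$ is at most $c2^{j+1}x/(2^jx)^2$. Sum over $j\ge0$. □

**Lemma 3**
Suppose that the sets $V_t$ decrease, and let $\mathcal U$ be a fixed finite family of sets. Call $U\in\mathcal U$ *alive* at time $t$ if $U\subseteq V_t$. Let $q_t(U)\in[0,1]$ be determined by $\mathcal H_t$. Suppose that a set $U$ alive at time $t$ is no longer alive at time $t+1$ with conditional probability at least $q_t(U)$. Then
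$$\Lambda=\max_{U\in\mathcal U}\sum_{t:\,U\subseteq V_t}q_t(U)\quad\text{satisfies}\quad\mathsf E\Lambda\le\ln|\mathcal U|+2.$$
**Proof:** Since $(1-q)e^q\le1$, the process $1\{U\subseteq V_t\}\exp\sum_{s<t}q_s(U)$ is a nonnegative supermartingale with initial value at most $1$. If the sum for $U$ exceeds $x+1$, this process exceeds $e^x$ at some time. The maximal inequality gives $\mathsf P\{\Lambda>x+1\}\le\min\{1,|\mathcal U|e^{-x}\}$. Integrate over $x\ge0$. □

### 2.3 Interval Problems

Our lower bounds use finite problems with two objectives, in which $f$ is the identity. An interval $[\alpha,\beta]$ stands for the vector $(\alpha,-\beta)$, so an interval dominates exactly its proper subintervals. The symbol $\top$ stands for a vector that is worse in both objectives than all others in the problem.

For integers $i\le j$, the *block* $[i:j]$ is the interval $[i,j+\frac12]$, and $s_i=[i:i]$. A *decoy* of $s_i$ is a one-point interval inside $s_i$. We let $y_i$ denote one such decoy. If $k\varepsilon\le1$, then $\mu_k$ is the distribution with mass $\varepsilon$ on each of $s_1,\dots,s_k$ and the remaining mass on $\top$.

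## 3 Base Algorithms & Their Analysis

Throughout, $0<\varepsilon\le1$, and we put
$$K=(m+1)^d,\qquad\kappa=2ndK^2.$$

### 3.1 Algorithm AR2

The algorithm of Rudolph and Agapie is as follows.

```
A(0) is a nonempty antichain of size at most m
t = 0
repeat
  B(t+1) = generate(history)
  A = A(t);  C = ∅
  foreach minimal element b of B(t+1) do
    if b ≺ a for some a ∈ A then A ← (A \ {a ∈ A : b ≺ a}) ∪ {b}
    else if b ∥ a for all a ∈ A then C ← C ∪ {b}
  endfor
  k = min{m − |A|, |C|}                              (*)
  A(t+1) = A ∪ draw(k, C)
  t ← t + 1
until stopping criterion fulfilled
```

The order of the loop is arbitrary. The function *draw* returns at most $k$ elements of $C$ by an arbitrary rule, and at least one if $k\ge1$. Two facts can be read off the construction.

**Fact 1**
Each $A_t$ is an antichain, $V_{t+1}\subseteq V_t$, and $D(a)\subseteq V_t$ for all $a\in A_t$.

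**Fact 2**
A member $a\in A_t$ leaves if and only if some offspring dominates it. It is then removed by an offspring $b\prec a$ that belongs to $A_{t+1}$.

We call this $b$ the *successor* of $a$. A member that stays is its own successor. Put $S_t=V_t$ if $|A_t|<m$, and $S_t=\bigcup_{a\in A_t}D(a)$ otherwise.

**Fact 3**
If some offspring lies in $S_t$, then some offspring in $S_t$ enters $A_{t+1}$.

If an offspring dominates a member, this follows from Facts 1 and 2. Otherwise $|A_t|<m$, the loop leaves $A$ unchanged, and $C$ consists of the minimal offspring in $V_t$. There is at least one of these because $V_t$ is closed downwards.

In an infinite space, the population may receive new members infinitely often. Each time one offspring removes two members, a place becomes free for an arbitrary uncovered point. The mass $u_t$ does not measure progress, since it need not decrease when a point is accepted. We therefore need another potential.

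Cut each axis at the coordinates of the members of $A_t$ into intervals of the form $(-\infty,c)$, $[c,c')$ or $[c,\infty)$. Their products partition $\mathbb R^d$ into at most $K$ *cells*. Let $\Gamma_t(z)$ be the cell containing $z$, and put
$$\varphi_t(z)=\min_{1\le i\le d}\mu\{y\in\Gamma_t(z):y_i\ge z_i\}.$$
The next proof uses the decomposition of $V_t$ into search zones (see Klamroth, Lacour, and Vanderpooten 2015). Its main step is to rank these zones backwards in time.

**Lemma 4**
(a) $\mu\{z:\varphi_t(z)\le\eta\}\le dK\eta$ for all $\eta>0$.
(b) Fix a run and a time $\tau$. If points $z_t\in V_t\setminus V_{t+1}$ are given for some set of times $t\ge\tau$, then $\sum_t\varphi_t(z_t)\le Ku_\tau$.

**Proof:** (a) Fix a cell $\Gamma$ and an index $i$. The set of all $z\in\Gamma$ with $\mu\{y\in\Gamma:y_i\ge z_i\}\le\eta$ is an increasing union of countably many sets $\{y\in\Gamma:y_i\ge c\}$, each of mass at most $\eta$. So its mass is at most $\eta$. Sum over $\Gamma$ and $i$.

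(b) A *zone* at time $t$ is a set $\{y:y_i<v_i\text{ for all }i\}\subseteq V_t$ in which each $v_i$ is $\infty$ or the $i$th coordinate of a member of $A_t$. There are at most $K$ zones, and each is a union of cells. They cover $V_t$, because
$$V_t=\bigcap_{a\in A_t}\bigcup_i\{y:y_i<a_i\}=\bigcup_{\sigma:A_t\to\{1,\dots,d\}}\ \bigcap_{a\in A_t}\{y:y_{\sigma(a)}<a_{\sigma(a)}\}.\tag1$$
A zone at time $t+1$ with corner $v$ contains no $a\in A_t$. For each such $a$ there is thus an index $\sigma(a)$ with $a_{\sigma(a)}\ge v_{\sigma(a)}$. The zone therefore lies inside the zone at time $t$ given by this $\sigma$ in (1). Choose one such zone and call it the *parent*.

Fix a horizon $T$ and list the zones at time $T$ in any order. Given the list at time $t+1$, form the list at time $t$ by writing down the parents in order of first appearance, followed by the remaining zones. For $0\le k\le K$, let $W_t^k$ be the union of the first $k$ zones at time $t$, or of all zones if there are fewer. The parents of the first $k$ zones are among the first $k$ zones, so $W_{t+1}^k\subseteq W_t^k$.

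Let $t<T$, and let the $k$th zone be the first one at time $t$ that contains $z_t$. Then $\Gamma_t(z_t)$ lies in $W_t^k$. It is disjoint from $W_t^{k-1}$ and hence from $W_{t+1}^{k-1}$. The $k$th zone at time $t+1$, if it exists, does not contain $z_t$. It is therefore disjoint from $\{y:y_i\ge(z_t)_i\}$ for some $i$. Consequently
$$\{y\in\Gamma_t(z_t):y_i\ge(z_t)_i\}\subseteq W_t^k\setminus W_{t+1}^k.$$
The potential $\sum_{k=1}^K\mu(W_t^k)$ thus never increases, and it drops by at least $\varphi_t(z_t)$ in this step. At time $\tau$ it is at most $Ku_\tau$. Let $T\to\infty$. □

**Proposition 1**
If the generator is $(p,Q)$-positive, then AR2 satisfies
$$\mathsf EN_\varepsilon\le\frac{\kappa}{p\varepsilon^2},\qquad\mathsf EM_\varepsilon\le\frac{4\kappa}{p\varepsilon}.$$
In particular, $\max_{a\in A_t}h(a)\to0$ and $(m-|A_t|)\,u_t\to0$ with probability one and in mean.

**Proof:** Let $g_t$ be the variable of Lemma 1 for $S_t$ and $\varphi_t$. By Lemma 4(a),
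$$\mathsf E[g_t\mid\mathcal H_t]\ge\frac{p\,\mu(S_t)^2}{2ndK}.$$
If $g_t>0$, Fact 3 provides a point $z_t\in V_t\setminus V_{t+1}$ with $\varphi_t(z_t)\ge g_t$. Lemma 4(b), applied at the first time with $u_t<y$, gives $\sum_{t:\,u_t<y}g_t\le Ky$. Since $u_t$ is determined by $\mathcal H_t$, we obtain
$$\mathsf E\sum_{t:\,u_t<y}\mu(S_t)^2\le\frac{\kappa y}{p}\qquad\text{for all }y>0.\tag2$$
In an $\varepsilon$-bad generation $\mu(S_t)\ge\varepsilon$, so letting $y\downarrow1$ gives the first bound. If $|A_t|<m$ then $\mu(S_t)=u_t$, so Lemma 2 gives the second. Hence $N_{1/j}$ and $M_{1/j}$ are almost surely finite for all $j\in\mathbb N$. This is the asserted almost sure convergence, and boundedness gives convergence in mean. □

**Remark 2** *Let $m,n\ge2$. For every $\varepsilon$ there is a finite problem with two objectives and a positive homogeneous transition matrix, satisfying Definition 1 with $p=1/2$, for which AR2 has $\mathsf EN_\varepsilon>1/(n\varepsilon^2)$.*

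**Proof:** Let $k=\lfloor1/\varepsilon\rfloor$. Let $A_0$ consist of $[0:0]$, $y_1$ and the $m-2$ blocks $s_{-1},\dots,s_{-(m-2)}$. With probability $1/2$ the generator draws $n$ independent samples from $\mu_k$. Otherwise it follows a *script*. If the population contains $[0:j-1]$ and $s_j$ with $1\le j<k$, the script returns $([0:j],y_{j+1},\top,\dots,\top)$. In all other cases it returns $(\top,\dots,\top)$.

The population is always full. The decoy $y_j$ stays until $s_j$ is sampled, which takes at least $2/(n\varepsilon)$ generations on average. The script then frees a place and fills it with $y_{j+1}$ in the same generation. Every decoy has height $\varepsilon$, so $\mathsf EN_\varepsilon\ge2k/(n\varepsilon)>1/(n\varepsilon^2)$.

To make the matrix positive, replace the script with probability $\gamma$ by a uniform sample from $\mathcal X^n$. The expected number of bad generations up to a fixed time is continuous in $\gamma$, so the strict inequality persists for small $\gamma>0$. □

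A time-dependent script may postpone its moves for as long as it likes. The time of the last bad generation therefore admits no general bound, which is why we count bad generations.

### 3.2 Algorithm DR

The example exploits a place that is freed and refilled at once. Algorithm DR ("delayed refill") is AR2 with line (\*) replaced by

```
  k = min{m − |A(t)|, |C|}
```

A place freed in one generation can now be filled in the next one at the earliest. The loop never enlarges $A$, so the capacity is respected. Facts 1 to 3 remain true, and with them Proposition 1 and inequality (2). We gain one more property.

**Fact 4**
If $|A_t|=m$, then every member of $A_{t+1}$ is the successor of a member of $A_t$.

**Lemma 5**
Let DR have a $(p,Q)$-positive generator, and let $u>0$. The expected number of $\varepsilon$-bad generations with $u_t\ge u$ is at most
$$(m+n\,\mathsf EM_u)\,\frac{16n}{p\varepsilon}.$$
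**Proof:** A *lineage* is a sequence $(a_t)$ of successors. It starts with a member of $A_0$, or with a later member that is not a successor. Every member of every population lies on a lineage.

Consider one lineage, conditionally on the history at its start. Let $S=D(a_t)$, and for $z\in S$ let $\varphi(z)=\mu(S\setminus D(z))=h(a_t)-h(z)$. Let $\sigma$ be the mass of $S'=\{z\in S:\varphi(z)\le\eta\}$. The pairs $(y,z)\in S'\times S'$ with $y\not\prec z$ have product mass at least $\sigma^2/2$, since $\prec$ is asymmetric. By the definition of $S'$, their mass is at most $\sigma\eta$. Hence $\sigma\le2\eta$. Lemma 1 and Fact 2 now give
$$\mathsf E[h(a_t)-h(a_{t+1})\mid\mathcal H_t]\ge\frac{p\,h(a_t)^2}{4n}.$$
The height never increases along a lineage, so the decrements at times with $h(a_t)<y$ sum to at most $y$. By Lemma 2, the lineage has height at least $\varepsilon$ for at most $16n/(p\varepsilon)$ generations on average.

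Now let $t$ be $\varepsilon$-bad with $u_t\ge u$. The responsible lineage started at time $0$ or at some time $s+1\le t$. In the second case $|A_s|<m$ by Fact 4, and $u_s\ge u$. At most $m+nM_u$ lineages start in these ways. Whether a lineage is one of them is known at its start, so the two bounds may be multiplied. □

**Proposition 2**
If the generator is $(p,Q)$-positive, then DR satisfies
$$\mathsf EN_\varepsilon\le\frac{18\,n\kappa}{(p\varepsilon)^{3/2}},\qquad\mathsf EM_\varepsilon\le\frac{4\kappa}{p\varepsilon}.$$
**Proof:** The second bound is that of Proposition 1. Count the bad generations with $u_t<u$ by (2), and the others by Lemma 5. This gives
$$\mathsf EN_\varepsilon\le\frac{\kappa u}{p\varepsilon^2}+\frac{64n^2\kappa}{p^2u\varepsilon}+\frac{16mn}{p\varepsilon}.$$
For $u=8n\sqrt{\varepsilon/p}$, each of the first two terms equals $8n\kappa(p\varepsilon)^{-3/2}$. The third is at most $2n\kappa(p\varepsilon)^{-3/2}$, because $\kappa\ge8m$. □

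### 3.3 A Single Offspring

For $n=1$, the algorithms AR2 and DR coincide. In this case the exponential dependence on $d$ can be traded for a logarithm. The proof uses bracketing (van der Vaart and Wellner 1996). Its second-moment count is close in spirit to the analysis of learning from smoothed data by Block, Rakhlin, and Shetty (2024).

**Proposition 3**
Let $n=1$.
(a) If the generator is $(p,Q)$-positive, then
$$\mathsf EN_\varepsilon\le\frac{144\,d\sqrt m\,\ln(5dm/\varepsilon)}{(p\varepsilon)^{3/2}}.$$
(b) Let $m\ge2$ and $\varepsilon\le1/(2m)$. There is a finite problem with two objectives and a positive homogeneous transition matrix, satisfying Definition 1 with $p=1/2$, for which $\mathsf EN_\varepsilon>\sqrt m\,\varepsilon^{-3/2}/10$.

**Proof:** (a) Put $\eta=\varepsilon/(4dm)$ and $L=\ln(5dm/\varepsilon)>1$. For each $i$, the half-spaces $\{y_i<c\}$ and $\{y_i\le c\}$ form a nested family. For $l=0,\dots,\lfloor1/\eta\rfloor$, let $H_{i,l}$ be the intersection of those with mass at least $l\eta$. Then $\mu(H_{i,l})\ge l\eta$. So each half-space contains one of these at most $e^L$ sets, and exceeds it in mass by less than $\eta$.

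Make this replacement in the first expression for $V_t$ in (1), and in
$$D(a)=\bigcap_i\{y_i\le a_i\}\cap\bigcup_i\{y_i<a_i\}.$$
We obtain fixed families $\mathcal V$ and $\mathcal D$ with $|\mathcal V|\le e^{dmL}$ and $|\mathcal D|\le e^{2dL}$. Every $V_t$ has a subset in $\mathcal V$, and every $D(a)$ has a subset in $\mathcal D$, with a loss of mass at most $\varepsilon/2$. Put $u=\sqrt{m\varepsilon/p}\ge\varepsilon$.

First apply Lemma 3 to $\mathcal V$, with $q_t(U)=p\mu(U)$ if $|A_t|<m$ and $q_t(U)=0$ otherwise. Its hypothesis holds by Fact 3. If $u_t\ge u$, some $U\in\mathcal V$ of mass at least $u/2$ is alive at all times up to $t$. Hence $M_u\,pu/2\le\Lambda$, and
$$\mathsf EM_u\le\frac{6dmL}{pu}.$$

Next let $I$ be the set of $\varepsilon$-bad generations with $u_t<u$. For $t\in I$, choose $a\in A_t$ and $D_t\in\mathcal D$ with $D_t\subseteq D(a)$ and $\mu(D_t)\ge\varepsilon/2$. An offspring in $D_t$ is accepted. So Lemma 3 applies to $\mathcal D$, with $q_t(U)=p\mu(U\cap D_t)$ for $t\in I$ and $q_t(U)=0$ otherwise. Call the resulting maximum $\Lambda'$. Since $D_t$ is alive up to time $t$,
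$$\sum_{s\in I,\,s\le t}\mu(D_s\cap D_t)\le\Lambda'/p\qquad\text{for all }t\in I.$$
All the sets $D_t$ lie in $V_{\min I}$, whose mass is less than $u$. Summing over the first $r$ elements of $I$, the Cauchy–Schwarz inequality gives
$$\Big(\frac{r\varepsilon}2\Big)^2\le\Big(\int\sum_t1_{D_t}\,d\mu\Big)^2\le u\sum_{s,t}\mu(D_s\cap D_t)\le\frac{2ur\Lambda'}p.$$
As $\mathsf E\Lambda'\le4dL$, it follows that $\mathsf E|I|\le32dLu/(p\varepsilon^2)=32dL\sqrt m\,(p\varepsilon)^{-3/2}$.

If $u>1$, there are no other bad generations. If $u\le1$, then $m\le1/(p\varepsilon)$, and Lemma 5 bounds the expected number of the others by
$$\frac{16m}{p\varepsilon}+\frac{96\,dmL}{p^2u\varepsilon}\le(16+96\,dL)\sqrt m\,(p\varepsilon)^{-3/2}.$$
Adding the two bounds proves (a).

(b) Let $k=\lfloor\sqrt{m/(6\varepsilon)}\rfloor$, so that $k\ge1$ and $k\varepsilon\le1$. Let $A_0$ consist of $[0:0]$ and $s_{-1},\dots,s_{-(m-2)}$, which leaves one place free. With probability $1/2$ the generator samples from $\mu_k$. Otherwise it follows this script:

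- If a place is free, return $y_j$ for the least $j\in\{1,\dots,k\}$ with $s_j\in V_t$.
- If the population is full and has no decoy, return $[0:i+1]$ if it contains $[0:i]$ and $s_{i+1}$. Failing that, return $[-i-1:-1]$ if it contains $[-i:-1]$ and $s_{-i-1}$.
- If no rule applies, return $\top$.

Both moves in the second rule free exactly one place. The second move can be used $\max\{m-3,0\}$ times.

A free place is filled either by $y_j$, with probability at least $1/2$, or by a sampled block, with probability at most $k\varepsilon$. Call the latter a *stray*. A decoy $y_j$ stays for $2/\varepsilon$ generations on average and is then replaced by $s_j$. At that moment $s_1,\dots,s_j$ are all covered, so the first move is available. The second move is thus needed only after a stray.

Each filling leads to the covering of exactly one more of $s_1,\dots,s_k$. Hence there are $k$ fillings unless at least $\max\{m-2,1\}\ge m/3$ strays occur. The expected number of strays is at most $k^2\varepsilon\le m/6$, so there are $k$ fillings with probability at least $1/2$. The expected number of fillings by decoys is therefore at least $k/4$, and
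$$\mathsf EN_\varepsilon\ge\frac k{2\varepsilon}\ge\frac{\sqrt m}{4\sqrt6}\,\varepsilon^{-3/2}>\frac{\sqrt m}{10}\,\varepsilon^{-3/2}.$$
The matrix is made positive as in Remark 2. □

**Remark 3** *Without a bound on the population size, and with $n=1$, one has $\mathsf EN_\varepsilon=O(d\ln(5d/\varepsilon)/(p\varepsilon))$.*

**Proof:** Construct $\mathcal D$ with $\eta=\varepsilon/(4d)$ and apply Lemma 3 with $q_t(U)=p\mu(U)$. If generation $t$ is $\varepsilon$-bad, then $(t+1)p\varepsilon/2\le\Lambda$. □

This is a form of the $\varepsilon$-net bound of Haussler and Welzl (1987). We show next that the gap between the exponents $1$ and $3/2$ is not peculiar to our selection rule.

### 3.4 Other Archivers

An *archiver* of capacity $m$ starts with an empty list and receives one offspring per generation. It then decides which of the stored points and the offspring to keep, at most $m$ in all. It may discard nondominated points and keep dominated ones.

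**Definition 3** *An archiver is* comparison-based *if the law of each decision depends only on its earlier decisions and on comparisons. These are the outcomes ($<$, $=$ or $>$, in each objective) of comparing each offspring so far with the points stored at its arrival.*

*An archiver is* finite-state *if it has finitely many internal states, the joint law of its decision and its next state is a function of the present state and of the objective vectors of the stored points and the offspring, and only finitely many such laws occur.*

*An archiver is* sound *if there is a nonempty open box in $\mathbb R^2$ with the following property. For every finite subset with at least three minimal elements, and independent identically distributed offspring with full support on it, the archive almost surely contains three different minimal elements infinitely often.* □

A comparison-based archiver may use a clock, random numbers and unlimited memory of past comparisons. A finite-state archiver may perform any computation with the numerical values. For $m\ge3$, soundness is weaker than the limit property of Rudolph and Agapie.

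For example, AR2 with $n=1$ is sound and comparison-based. The multi-level grid archiver of Laumanns (2007) is sound and finite-state. So is Algorithm 1 of Li et al. (2024), for a fixed weakly Pareto-compliant indicator and fixed or uniform tie-breaking.

**Proposition 4**
Let $m\ge3$ and $\varepsilon\le1/(8m)$. Consider a sound archiver of capacity $m$ that is comparison-based or finite-state. Then there are a finite problem with two objectives and a history-dependent $(1/2,\mu)$-positive generator such that
$$\mathsf EN_\varepsilon\ge\frac{\varepsilon^{-3/2}}{64\sqrt m}.$$

**Proof:** Suppose first that the archiver is comparison-based.

*The problem.* Let $R=\lfloor1/\varepsilon\rfloor\ge24$ and $k=\lfloor\sqrt{R/(8m)}\rfloor\ge1$. Then $4mk^2/R\le1/2$ and $4k/R\le1/6$. Write $j'=2k+1-j$. The problem consists of $\top$, the blocks $s_1,\dots,s_{2k}$ with $R$ decoys each, and the blocks $[0:j-1]$ and $[j'+1:2k+1]$ for $1\le j\le k$. The measure $\mu$ has mass $1/R\ge\varepsilon$ on each of $s_1,\dots,s_{2k}$ and the rest on $\top$. A generation whose archive contains a decoy is therefore $\varepsilon$-bad.

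*The generator.* There are phases $j=1,\dots,k$, after which the generator samples from $\mu$. At the start of phase $j$, put $r=j'-j+1\le2k$ and draw $\ell$ uniformly from $\{0,\dots,R-r\}$. We distinguish two kinds of points.

- The *fresh* points are the blocks $s_j,\dots,s_{j'}$, the first $\ell$ decoys of $s_j$, and the first $R-r-\ell$ decoys of $s_{j'}$. There are $R$ of them. The blocks $s_j$ and $s_{j'}$ are called *outer*.
- The *old* points are $\top$ and all intervals of the problem lying to the left of $s_j$ or to the right of $s_{j'}$.

During the phase, offspring are drawn independently from a law $G$ that gives $1/(2R)$ to each fresh point. The remaining mass $1/2$ is spread over the old points, independently of $\ell$, so that each gets more than half of its $\mu$-mass. This is possible because their total $\mu$-mass is less than $1$. Thus $G\ge\mu/2$.

The phase ends when the offspring is an outer block and the archive holds a fresh point immediately before or after the decision. A generation of the phase is *active* if it begins with a fresh point in the archive. The phase is *clean* if it begins with none. Cleanness does not depend on $\ell$, since no decoy of $s_j$ or $s_{j'}$ has appeared before. Condition on the history before a clean phase.

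*Length of a clean phase.* Let $\alpha$ be the expected number of active generations. Each of them ends the phase with conditional probability $1/R$, so $\alpha\le R$.

All earlier offspring lie in the support of $G$. The offspring and decisions so far therefore have positive probability in a run that uses $G$ from the beginning. The support has at least four minimal elements, and only two of them are old. By soundness, a phase that never ends almost surely has infinitely many active generations. Since $\alpha$ is finite, the phase ends almost surely.

Let $\beta$ be the expected number of generations of the phase in which an archive without fresh points stores one. All fresh points compare in the same way with each old point. So the point stored is outer with probability $2/R$, and otherwise an active generation follows. Therefore
$$1=\frac\alpha R+\frac{2\beta}R,\qquad\alpha\ge\Big(1-\frac2R\Big)\beta\ge\frac23\beta,$$
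which gives $\alpha\ge R/4$.

*The offset stays hidden.* The $R-2$ fresh points that are not outer are disjoint intervals. Number them from left to right. Record each such offspring by its number, and every other offspring by its name. The law of these records does not depend on $\ell$.

Before the last generation of the phase, an outer block is never compared with a fresh point. So the records and decisions determine all comparisons, whatever the value of $\ell$. Given the records and decisions before an active generation, $\ell$ is therefore still uniform. A given number belongs to a block for at most $2k$ of the $R-r+1\ge R/2$ values of $\ell$. Each stored fresh point is thus a block with conditional probability at most $4k/R\le1/6$, and a decoy otherwise. Hence a clean phase contains at least $5\alpha/6\ge R/5$ bad generations on average.

*Number of clean phases.* The next phase can fail to be clean only if the last generation of the present phase is active and begins with a fresh block in the archive. This has probability at most $(\alpha/R)(4mk/R)\le4mk/R$. The first phase is clean, so all phases are clean with probability at least $1-4mk^2/R\ge1/2$. Using $k\ge\frac12\sqrt{R/(8m)}$ and $R\ge24/(25\varepsilon)$, we obtain
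$$\mathsf EN_\varepsilon\ge\frac{kR}{10}\ge\frac{\varepsilon^{-3/2}}{64\sqrt m}.$$

*Finite-state archivers.* We use a reduction in the manner of Yao (1981). Ramsey's (1930) theorem states that if the $q$-element subsets of $\mathbb N$ are colored with finitely many colors, then some infinite $H\subseteq\mathbb N$ has all its $q$-element subsets of one color.

Choose a strictly increasing sequence in each side of the box of Definition 3. This identifies $\mathbb N^2$ with a subset of the box. Let $q=2(m+1)$. Color $\{h_1<\dots<h_q\}$ by the table of the archiver's laws, for all states and all ways of forming the stored points and the offspring from the coordinates $h_1,\dots,h_q$. There are finitely many such tables, so we obtain an infinite set $H$.

The coordinates of any configuration in $H^2$ can be extended to a $q$-element set by adding larger elements of $H$. So on $H^2$ the law depends only on the state and on the order pattern of the coordinates. Every finite problem with two objectives has a copy in $H^2$ that preserves the order in each objective and has all first coordinates below all second coordinates. On these copies, the order pattern is determined by the comparisons within each objective. The archiver thus acts on them as one sound comparison-based archiver. The copy of the problem constructed above proves the claim. □

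For fixed $m\ge3$, $d=2$, $n=1$ and $p=1/2$, Propositions 2 and 4 show that the best worst-case value of $\mathsf EN_\varepsilon$ in these classes is $\Theta(\varepsilon^{-3/2})$.

## 4 Instantiations

To apply the upper bounds, only Definition 1 has to be checked. In the first two examples, crossover, the choice of parents and the control of parameters may depend on the past in any way.

(a) *Random immigrants*
Replace each offspring independently, with probability $\rho>0$, by a sample from a fixed distribution $\lambda$. The generator is then $(\rho^n,\lambda^{\otimes n})$-positive.

(b) *Gaussian mutation*
Let $\mathcal X$ be a compact box with nonempty interior. As the last step of variation, mutate the offspring independently by isotropic normal distributions conditioned on $\mathcal X$, with step sizes in a fixed compact subset of $(0,\infty)$. The densities are uniformly bounded below, so the generator is $(p,Q)$-positive with uniform $Q$ and some $p>0$.

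(c) *An external Markov chain*
Let $(B_t)$ be a Markov chain whose kernel satisfies $\sum_{j=1}^kP^j(x,\cdot)\ge cQ$ for all $x$, with $c>0$. Every finite irreducible chain is of this kind. Pass each generation to the selection procedure independently with probability $1/2$. The generations passed have the kernel $\sum_{j\ge1}2^{-j}P^j\ge2^{-k}cQ$.

For continuous problems, convergence of heights implies convergence in distance. Let $\mathcal W$ be the set of weakly Pareto-optimal points, that is, of points that cannot be strictly improved in all objectives at once.

**Corollary 1**
Let $\mathcal X$ be a compact metric space and $f$ continuous. Let the generator be $(p,\lambda^{\otimes n})$-positive, where $\lambda$ has full support. Then AR2 and DR satisfy $\max_{x\in A_t}\operatorname{dist}(x,\mathcal W)\to0$ with probability one. If $|\mathcal F^*|\ge m$, then almost surely $|A_t|=m$ for all but finitely many $t$.

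**Proof:** The function $x\mapsto\lambda\{x':f_i(x')<f_i(x)\text{ for all }i\}$ is at most $h(f(x))$. It is positive outside $\mathcal W$, and lower semicontinuous by Fatou's lemma. On the compact set $\{x:\operatorname{dist}(x,\mathcal W)\ge\delta\}$ it is therefore at least some $\varepsilon>0$. The first claim follows from $N_\varepsilon<\infty$.

Now let $|\mathcal F^*|\ge m\ge2$. Any $m-1$ individuals leave a minimal element uncovered, and hence a nonempty open subset of $\mathcal X$. The uncovered mass is a positive lower semicontinuous function on the compact space $\mathcal X^{m-1}$, so it is at least some $\varepsilon>0$. The second claim follows from $M_\varepsilon<\infty$. □

Two examples show that our hypotheses cannot simply be dropped. Both have $m=2$ and $n=1$.

**Remark 4** *Irreducibility cannot replace positivity in infinite spaces.*
Let $w_i=(2^{-i},2^{-i})$, $z_i=(2^{-i},3)$, $c_i=(3,2^{-i})$ and $s=(0,2)$. Let a Markov chain repeatedly draw a geometric variable $j\ge1$ and visit $w_{3j},z_{3j+1},w_{3j+1},c_{3j+2},s$ in this order. The chain is irreducible and returns to $s$ every five steps. Whenever $s$ arrives, the population is $\{w_{3J+1},c_{3J+2}\}$, where $J$ is the largest value drawn so far. So $s$ is rejected. Each new record $j$ brings in $z_{3j+1}$, which is dominated by $s$, and this happens infinitely often. The random thinning in (c) therefore cannot be omitted. □

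**Remark 5** *The order of $\mathbb R^d$ cannot be replaced by an arbitrary infinite poset.*
Order the nonempty finite sets $F\subset[0,1]$ so that each dominates its proper subsets. For each $F$, add an element $z_F$ that is dominated exactly by the sets not contained in $F$. Let $\mu$ be uniform on the singletons. With probability $1/2$, sample from $\mu$. Otherwise offer $z_F$ to the population $\{F\}$, offer $F$ to $\{F,z_F\}$, and offer $F\cup F'$ to $\{F,F'\}$. Starting from a singleton, elements $z_F$ of height $1$ enter infinitely often with probability one. □

## 5 Conclusions

With finitely many real objectives and a positive generator, the theorem of Rudolph and Agapie holds on every measurable search space. For fixed parameters with $m\ge2$, the worst-case expected number of $\varepsilon$-bad generations of AR2 has order $\varepsilon^{-2}$ with several offspring and $\varepsilon^{-3/2}$ with one. Delayed refilling achieves $O(\varepsilon^{-3/2})$ for any number of offspring. With one offspring and capacity at least three, no sound comparison-based or finite-state archiver has a smaller exponent.

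The best dependence on the capacity remains open. For AR2 with one offspring and small $\varepsilon$ it is $\sqrt m$ up to a logarithm, whereas Proposition 4 only gives the factor $1/\sqrt m$ for general archivers. It is also open whether the rate $\varepsilon^{-3/2}$ can be combined with a guarantee on the spread of the population.
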